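# The Natural Gradient of Weighted Model Counting: High Accuracy in Near-Linear Time plus Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation obtains the gradient of a weighted model count in time linear in the size of a tractable circuit. Existing second-order methods can need one such pass per variable. We show that the natural gradient, which is also the Newton step for the log-likelihood in the log-labels, avoids this overhead. Take any smooth, deterministic and decomposable circuit with $e$ edges, $n$ variables and positive labels. A randomized algorithm computes the step to relative error $\varepsilon$ in $\tilde O(e+n^\omega)+O((e+n^2)\log(1/\varepsilon))$ real arithmetic operations, where $\omega>2$ is any feasible matrix multiplication exponent. The bound does not depend on the labels or the condition number. For smooth ordered binary decision diagrams, a second algorithm takes $\tilde O(e^{\omega/2}+e\log(1/\varepsilon))$ operations. A smaller exponent would solve dense 0/1 linear systems faster than $n^\omega$. The first algorithm extends to indefinite Hessians, with a condition number that multiplies only the $n^\omega$ term.

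## 1 Introduction

Algebraic model counting (AMC) answers many inference queries by evaluating one circuit in different semirings (Kimmig, Van den Broeck, and De Raedt 2017). Maene and De Raedt (2025) carried this view over to first-order learning, and asked whether tractable circuits also make second-order learning cheap. They gave evidence that they do not. Working over $\mathbb F_2$, they encode a dense $n\times n$ linear system in a circuit of size $\Theta(n^2)$.

This obstacle accounts for a cost of $n^\omega$, which is independent of the circuit. Compiled circuits, however, can be exponentially larger than their number of variables. The dominant cost is then a different one. Forming the Hessian takes $n$ passes over all $e$ edges, and conjugate gradients can take just as many.

We show that these $n$ passes are unnecessary for the natural gradient. The reason is specific to tractable circuits: evaluation costs $e$, but *drawing a model costs only about $n$*. Plain samples do not capture the curvature, because it can depend on exponentially rare models. We show how to sample the models that matter.

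This leaves the term $n^\omega$, which dominates on long and narrow circuits. For ordered binary decision diagrams (OBDDs), we reduce it to the cost of a dense system with $e$ entries. This gives a converse, for the natural gradient, to the argument of Maene and De Raedt. If matrix multiplication has exponent 2, then high-accuracy steps on smooth OBDDs have exponent 1.

Our contributions are as follows. All algorithms are randomized, assume positive labels, and are measured in real arithmetic operations.

1. We approximate the Fisher matrix of any smooth d-DNNF, within a constant factor in every direction, in time $\tilde O(e+n^\omega)$. This yields natural gradient steps to high accuracy (Theorem 1).
2. We extend this to indefinite Hessians, including that of the weighted model count itself. The number of circuit passes remains independent of the conditioning (Theorem 2).
3. On smooth OBDDs of width $w$, we replace $n^\omega$ by $\min\{nw^{\omega-1},e^{\omega/2}\}$, at the price of a factor $e^{o(1)}$ in the linear term (Theorem 3).
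4. We show that the exponent $\omega/2$ cannot be improved without a faster solver for dense 0/1 linear systems (Theorem 4).

| Circuit | Method | Cost of a step |
|---|---|---|
| smooth d-DNNF | conjugate gradients (exact) | $O(en)$ |
| smooth d-DNNF | **Theorem 1** | $\tilde O(e+n^\omega)$ |
| smooth OBDD | semiseparable elimination (exact) | $O(nw^2)$ |
| smooth OBDD | **Theorem 3** | $e^{1+o(1)}+\tilde O(\min\{nw^{\omega-1},e^{\omega/2}\})$ |

*Table 1: Bounds that hold for every condition number. The new bounds are shown for error $1/\mathrm{poly}(e)$.*

## 2 Preliminaries

### Circuits

A *circuit* is a rooted directed acyclic graph with literals at the leaves and $\wedge$ or $\vee$ at the other nodes. It has $e$ edges and mentions $n$ variables. The letter $e$ never denotes Euler's number.

A circuit is *decomposable* if the children of each $\wedge$-node mention disjoint sets of variables. It is *smooth* if the children of each $\vee$-node mention the same variables, and *deterministic* if no two of them share a model. A circuit with all three properties is a *smooth d-DNNF* (Darwiche and Marquis 2002). All circuits below are of this kind.

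A *parse tree* contains the root, all children of each of its $\wedge$-nodes, and one child of each of its $\vee$-nodes. Parse trees correspond bijectively to models, which we view as vectors $x\in\{0,1\}^n$.

A *smooth OBDD* is a layered decision diagram in which every accepting path tests $x_1,\dots,x_n$ in order. It is a special case of a smooth d-DNNF. Its *width* $w$ is the largest number of nodes in a layer.

### Weighted Model Counting

A labelling $\alpha$ assigns a positive real number to each literal. The weight of a model is the product of the labels of its literals. The weighted model count $Z$ is the sum of these weights, that is, the AMC in the probability semiring. Dividing the weights by $Z$ gives a distribution $p$ on the models.

Each node $c$ has its own count $Z_c$ and distribution $p_c$. One samples from $p$ by growing a parse tree in which each $\vee$-node $s$ picks child $c$ with probability $\pi_{sc}=Z_c/Z_s$.

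### Cost Model

Arithmetic, square roots and comparisons of real numbers have unit cost, as do uniform and Gaussian random numbers. We fix any $\omega>2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Inverses, Cholesky factors and kernel bases then have the same cost (Bunch and Hopcroft 1974; Ibarra, Moran, and Hui 1982).

The notation $\tilde O$ hides powers of $\log e$. Running times are expected values. *With high probability* means with probability at least $1-1/e^c$, for any chosen constant $c$. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\|d\|_G^2=d^\top Gd$.

## 3 Curvature as Covariance

Write $\alpha(x_i)=\exp(\theta_i)$ and keep the labels of the negative literals fixed. Then

$$\nabla_\theta\log Z=\mu:=\mathbb E_p[x],\qquad \nabla^2_\theta\log Z=F:=\mathbb E_p[(x-\mu)(x-\mu)^\top].$$

The matrix $F$ is the Fisher information of $p$. It is also the Hessian of the average negative log-likelihood of any data set of models. For this loss, Newton's method coincides with the natural gradient method (Amari 1998).

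We allow a damping parameter $\lambda\ge0$ and put $G=F+\lambda I$. **Throughout, $G$ is assumed nonsingular.** This is automatic when $\lambda>0$.

**Definition 1.** Let $0<\varepsilon\le1/2$. An *$\varepsilon$-step* for $b\in\mathbb R^n$ is a vector $d$ with
$$\|d-G^{-1}b\|_G\le\varepsilon\,\|G^{-1}b\|_G.$$

Three elementary facts reduce the computation of steps to the approximation of $G$.

**Lemma 1.**

(a) *The vector $\mu$, and the product $Fg$ for any vector $g$, can be computed in time $O(e)$.*

(b) *If $G/k\preceq P\preceq kG$ for a known constant $k$, then an $\varepsilon$-step takes $O(\log(1/\varepsilon))$ products with $G$ and $P^{-1}$.*

(c) *If $F$ is nonsingular, a number $\lambda_0>0$ with $\lambda_0I\preceq F$ can be computed in time $O(e)$.*

*Proof.* See the appendix.

The empirical covariance is an obvious candidate for $P$, but it fails even on very simple formulas.

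**Example 1.** Let $\phi=(x_1\leftrightarrow x_2)\vee(x_3\wedge\dots\wedge x_n)$, with all labels equal to 1. Only two of its $2^{n-1}+2$ models have $x_1\ne x_2$. Polynomially many samples are very unlikely to contain either of them. The empirical variance of $x_1-x_2$ is then zero, although the true variance is positive.

## 4 Computing the Natural Gradient

**Theorem 1.** *Given a smooth d-DNNF with positive labels and $0<\eta\le1/2$, one can compute in time $\tilde O(e+n^\omega/\eta^2)$ a matrix $\tilde G$ that satisfies, with high probability,*
$$(1-\eta)G\preceq\tilde G\preceq(1+\eta)G.$$
*Consequently, an $\varepsilon$-step can be computed with high probability in time*
$$\tilde O(e+n^\omega)+O\big((e+n^2)\log(1/\varepsilon)\big).$$

When $e\ge n^\omega$, a step to inverse polynomial accuracy thus costs polylogarithmically many gradient evaluations.

The theorem rests on three lemmas, proved in the appendix. The first samples each model in proportion to its contribution to the variance in a given direction. In Example 1, the direction $(1,-1,0,\dots,0)$ returns one of the two rare models immediately.

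**Lemma 2.** *Let $g^\top Fg>0$. After $\tilde O(e)$ preprocessing, independent samples from*
$$p_g(x)=p(x)\,\frac{(g^\top(x-\mu))^2}{g^\top Fg}$$
*can be drawn in time $\tilde O(n)$ each.*

Preparing this sampler for $n$ directions would again cost $en$. However, $O(\log e)$ random directions suffice if they are drawn using a rough estimate of the curvature.

**Lemma 3.** *Suppose we are given $B\succeq0$ and $M\succ0$ with $M/4\preceq F+B\preceq4M$, and $0<\eta<1$. In time $\tilde O(e+n^\omega/\eta^2)$ one can compute $\tilde F$ such that, with high probability, $-\eta M\preceq\tilde F-F\preceq\eta M$.*

Repeated use of Lemma 3 lets us shrink $B$ by a factor of two per round. Starting from a multiple of the identity would take $\Omega(n)$ rounds in Example 1. We therefore need a starting point that is within a polynomial factor of $G$. It comes from letting every $\vee$-node commit to a single random child.

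**Lemma 4.** *Let $\lambda>0$. In time $\tilde O(e+n^\omega)$ one can compute a matrix $B_0$ and a power of two $K=e^{O(1)}$ such that, with high probability, $B_0\preceq G\preceq KB_0$.*

> **Algorithm 1: Approximating the Fisher matrix**
>
> **Input:** a smooth d-DNNF, positive labels, damping $\lambda>0$, accuracy $\eta$.
> **Output:** the matrix $\tilde G$.
>
> 1. Compute $B_0$ and $K$ by Lemma 4. Set $M\leftarrow KB_0$.
> 2. For $t=K,K/2,\dots,1$:
>    - Set $B\leftarrow\lambda I+tB_0$.
>    - Compute $\tilde F$ by Lemma 3 with accuracy $1/8$.
>    - Set $M\leftarrow\tilde F+B$.
> 3. Compute $\tilde F$ by Lemma 3 with $B=\lambda I$ and accuracy $\eta/4$.
> 4. Return $\tilde F+\lambda I$.

*Proof of Theorem 1.* First let $\lambda>0$. The targets $F+B$ in Algorithm 1 are
$$G+KB_0,\quad G+\tfrac K2B_0,\quad\dots,\quad G+B_0,\quad G.$$
The first lies between $M$ and $2M$. Each later target lies between one half of its predecessor and its predecessor.

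After a round of step 2, the new $M$ lies between $1/2$ and $3/2$ times the current target. The next target therefore lies between $M/3$ and $2M$, so Lemma 3 applies again. The final error is at most $\eta M/4\preceq\eta G$ in both directions. There are $O(\log e)$ rounds.

If $\lambda=0$, run the algorithm with damping $\eta\lambda_0/3$ and accuracy $\eta/3$, using Lemma 1(c). The claim about steps follows from Lemma 1(a,b) with $\eta=1/2$. ∎

### Indefinite Hessians

Other losses and parametrizations change $F$ by explicit terms. With $\Lambda=\operatorname{diag}(\alpha(x_i))$, the Hessian of $Z$ in the labels of the positive literals is
$$Z\,\Lambda^{-1}\big(F+\mu\mu^\top-\operatorname{diag}(\mu)\big)\Lambda^{-1}.$$
Likewise, suppose the variables are independent Bernoulli variables with logits $\theta$. The Hessian of the log-probability of the formula is then $F$ minus a diagonal matrix. After rescaling, both Newton systems have the following form.

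**Theorem 2.** *In the setting of Theorem 1, let $H=G+R$ be nonsingular, where $R$ is a given symmetric matrix. Suppose a bound $\kappa\ge\max\{1,\|G^{1/2}H^{-1}G^{1/2}\|\}$ is given. With high probability, one can compute $d$ with $\|d-H^{-1}b\|_G\le\varepsilon\|H^{-1}b\|_G$ in time*
$$\tilde O(e+n^\omega\kappa^2)+O\big((e+n^2)\log(1/\varepsilon)\big).$$

*Proof.* Apply Theorem 1 with $\eta=1/(4\kappa)$ and put $\tilde H=\tilde G+R$. In coordinates where $G=I$, we have $\|H^{-1}\|\le\kappa$ and $\|\tilde H-H\|\le1/(4\kappa)$. Hence $\|\tilde H^{-1}\|\le4\kappa/3$. Starting from zero, iterate $d\leftarrow d+\tilde H^{-1}(b-Hd)$. Each iteration multiplies the error by $\tilde H^{-1}(\tilde H-H)$, which has norm at most $1/3$. ∎

## 5 Ordered Decision Diagrams

When $e\ll n^2$, we cannot afford even to write down $\tilde G$. On OBDDs we build a factored approximation of its inverse.

**Theorem 3.** *For a smooth OBDD of width $w$ with positive labels, an $\varepsilon$-step can be computed with high probability in time*
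$$e^{1+o(1)}+\tilde O\big(\min\{nw^{\omega-1},\,e^{\omega/2}\}+e\log(1/\varepsilon)\big).$$

*Proof.* See the appendix.

Taking $\omega=2.372$ (Alman et al. 2025) gives exponent $1.186$ in $e$. The bound $9/4$ in a recent preprint (OpenAI 2026) would give any exponent above $9/8$.

The proof views a random accepting path as a Markov chain $S_1,\dots,S_n$, where $S_t$ is the edge used at variable $t$. We call the joint distribution of two consecutive states a *link*. The algorithm repeatedly removes every second time step and merges the adjacent links. Merged links become dense, so we replace them by sparse approximations.

**Definition 2.** The *energy* of a link $J$ on functions $f,g$ of its two states is
$$L_J(f,g)=\sum_{s,s'}J(s,s')\,(f(s)-g(s'))^2.$$
A link $\tilde J$ is *$\gamma$-close* to $J$ if it has the same two marginals and, for all $f,f',g,g'$,
$$|f^\top(\tilde J-J)g|\le\gamma\sqrt{L_J(f,f')\,L_J(g',g)}.$$

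Up to normalization, this is the singular value approximation of Ahmadinejad et al. (2023). The property we need is that its errors do not accumulate along the chain.

**Lemma 5.** *Let $\gamma\le1/4$. Replace any set of links of a finite Markov chain by $\gamma$-close links. For all functions $\varphi_t$, the variance of $\sum_t\varphi_t(S_t)$ changes by a factor between $\exp(-4\gamma)$ and $\exp(4\gamma)$, whatever the length of the chain.*

*Proof.* See the appendix.

A real version of the encoding idea of Maene and De Raedt explains the exponent $\omega/2$.

**Theorem 4.** *Suppose $\varepsilon$-steps on smooth OBDDs can be computed in time $e^c\,\mathrm{polylog}(e/\varepsilon)$, with $c\ge1$. Then for every nonsingular $A\in\{0,1\}^{n\times n}$ and every $y$, one can find $d$ with $\|Ad-y\|\le\varepsilon\|y\|$ in time $n^{2c}\,\mathrm{polylog}(n/\varepsilon)$.*

*Proof.* Take as models the zero vector and the rows of $A$. Their prefix tree is a smooth OBDD with $O(n^2)$ edges. With all labels equal to 1,
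$$F=A^\top NA,\qquad N=\frac1{n+1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{n+1}\Big).$$
The matrix $N$ is positive definite, with condition number at most $n+1$. For $\lambda=0$, an $\varepsilon'$-step for $b=A^\top Ny$ satisfies $\|Ad-y\|_N\le\varepsilon'\|y\|_N$. Take $\varepsilon'=\varepsilon/\sqrt{n+1}$. ∎

## 6 Related Work

**Circuits & Curvature.** Darwiche (2003) interpreted first and second derivatives of circuits as probabilistic queries. Li and Eisner (2009) computed covariances with second-order expectation semirings, and Lemma 2 uses the scalar case of their recursion. Hessian-vector products take linear time (Pearlmutter 1994), which underlies Newton-CG training of conditional random fields (Tsuboi et al. 2011). Martens, Sutskever, and Swersky (2012) obtain unbiased low-rank Hessian estimates, at the price of a pass per sample. Suresh et al. (2025) study Hessians of probabilistic circuits with respect to sum weights. To our knowledge, no earlier method for general smooth d-DNNFs avoids the factor $n$ without a dependence on conditioning.

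**Sampling & Preconditioning.** Estimating leverage scores by random projections is due to Spielman and Srivastava (2011). The sequence of shrinking regularizers follows Li, Miller, and Peng (2013) and Kapralov et al. (2014). The second half of the proof of Lemma 4 is the repeated halving method of Cohen et al. (2015). Leverage sampling from exponentially many rows is known for tensor products and tensor trains (Woodruff and Zandieh 2020; Bharadwaj et al. 2024). Our additions are the sampler for arbitrary smooth d-DNNFs and the coarse approximation that removes the condition number.

**Chains & Sparsification.** Exact Newton steps can be computed by elimination along a tree decomposition (Srinivasan and Todorov 2021), or with semiseparable matrices (Chandrasekaran et al. 2005). Alternating products with sparsification follows Peng and Spielman (2014) and Ahmadinejad et al. (2023), who also sparsify products of random walks. Our sparsifier uses the alternating cycles of Chu et al. (2018). We include its proof because we need arbitrary real weights. The new part of Theorem 3 is an elimination scheme that preserves the variance of every linear function of the variables.

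## 7 Conclusion

On smooth d-DNNFs with positive labels, a high-accuracy natural gradient step needs only near-linear work in the circuit, together with dense linear algebra on the variables. On smooth OBDDs, its cost is essentially at most that of a dense system of the same input size.

These bounds concern a single approximate step in real arithmetic. They do not bound the required precision or the number of optimization steps, and we have not implemented the algorithms. It remains open whether Theorem 3 extends to all structured circuits, and whether the factor $\kappa^2$ in Theorem 2 can be removed.

## Appendix

### Tools

We use the following known results.

**(T1) Matrix Bernstein inequality** (Tropp 2012). Let $X_i$ be independent $d_1\times d_2$ random matrices with mean zero and $\|X_i\|\le R$. Suppose $\sum\mathbb E X_iX_i^\top$ and $\sum\mathbb E X_i^\top X_i$ both have norm at most $\sigma^2$. Then
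$$\Pr\Big[\big\|\textstyle\sum X_i\big\|\ge t\Big]\le(d_1+d_2)\exp\Big(\frac{-t^2}{2\sigma^2+2Rt/3}\Big).$$

**(T2) Gaussian projections.** The average of $k$ independent squared standard Gaussians lies in $[1/2,2]$, except with probability at most $2\exp(-k/16)$. So for a fixed $z$ and independent $g_j\sim N(0,M^{-1})$, the number $\frac1k\sum_j(g_j^\top z)^2$ estimates $z^\top M^{-1}z$ within a factor 2 with the same guarantee.

**(T3) Approximate elimination** (Kyng and Sachdeva 2016). Let $L$ be the Laplacian of a graph with $\nu$ edges and arbitrary positive weights. In time $\nu\,\mathrm{polylog}(\nu/\beta)$ one can compute a sparse Cholesky factorization of a matrix that lies between $L/2$ and $3L/2$, except with probability $\beta$.

The *leverage* of an edge is the least $\tau$ such that the Laplacian of that edge is at most $\tau L$. Leverages sum to at most the number of vertices. By (T2) and (T3), all of them can be estimated within a constant factor in near-linear time (Spielman and Srivastava 2011).

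**(T4) Short cycles** (Chu et al. 2018). The edges of an unweighted graph with $W$ vertices and $\nu$ edges can be partitioned, in randomized time $\nu^{1+o(1)}$, into cycles of length $W^{o(1)}$ and at most $W^{1+o(1)}$ remaining edges.

There are polynomially many failure events below. We give each probability at most $1/e^c$ for a sufficiently large constant $c$. Aborting after polynomially many steps makes their contribution to the expected running time negligible.

### Proofs for Section 3

*Proof of Lemma 1.* (a) Backpropagation gives $\mu$. The vector $Fg$ is the derivative of $\mu$ in direction $g$, so the same computation over dual numbers gives $Fg$.

(b) The iteration $d\leftarrow d+P^{-1}(b-Gd)/k$ reduces the $G$-norm of the error by a factor $1-1/k^2$. Start from $d=0$.

(c) Every model has probability at least $p_0=Z^{-1}\prod_i\min\{\alpha(x_i),\alpha(\neg x_i)\}$. Since $F$ is nonsingular, there are affinely independent models $x^0,\dots,x^n$. Summing over unordered pairs of models,
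$$F=\sum_{\{x,x'\}}p(x)p(x')(x-x')(x-x')^\top\succeq p_0^2\sum_{i=1}^n(x^i-x^0)(x^i-x^0)^\top.$$
The last sum is a positive definite integer matrix, so its determinant is at least 1. Its trace is at most $n^2$. Hence $\lambda_0=p_0^2n^{-2n}$ works. ∎

### Proofs for Section 4

Long chains of $\vee$-nodes can make a parse tree much larger than $n$. We first remove them by a heavy path decomposition.

**Lemma 6.** *In time $O(e\log e)$, a smooth d-DNNF can be converted to an equivalent one in which every parse tree has at most $D=O(n\log e)$ nodes.*

*Proof.* Contract unary nodes and make all $\vee$-nodes binary. A parse tree now has $n$ leaves and fewer than $n$ $\wedge$-nodes.

At each $\vee$-node, call a child with the most models *heavy* and the other child *light*. Model counts multiply at $\wedge$-nodes and at least halve along light edges. By induction, a parse tree of a node with $q$ models has at most $\log_2q\le n$ light edges.

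For an $\vee$-node $s$, follow heavy edges $s=s_0,s_1,\dots,s_k$ up to the first node that is not an $\vee$-node. For $2^j\le k$, let $[s,j]$ be the disjunction of the light children of $s_0,\dots,s_{2^j-1}$. Thus $[s,0]$ is the light child of $s$, and we build the other nodes as $[s,j+1]=[s,j]\vee[s_{2^j},j]$.

Using the binary expansion of $k$, rewrite $s$ as the disjunction of $s_k$ and $O(\log e)$ such nodes. This preserves smoothness, determinism and decomposability. A new parse tree spends $O(\log e)$ nodes for each leaf, $\wedge$-node and light edge of the corresponding old one. ∎

For the rest of this subsection, we assume this conversion has been made.

*Proof of Lemma 2.* In one bottom-up pass, compute the mean $m_c$ and variance $v_c$ of $g^\top x$ under each $p_c$. Only the variables of $c$ contribute to these numbers. Means and variances add at $\wedge$-nodes. First and second moments average at $\vee$-nodes. At each $\vee$-node $s$, store the prefix sums over its children of
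$$\pi_{sc},\qquad\pi_{sc}m_c,\qquad\pi_{sc}(m_c^2+v_c).$$

Grow a parse tree from the root. Its *frontier* consists of its leaves and its unexpanded nodes. Under $p$, the frontier nodes are completed independently. So the conditional expectation of $(g^\top(x-\mu))^2$ given the partial tree is
$$h=\Big(\sum_{c\in\text{frontier}}m_c-m_{\text{root}}\Big)^2+\sum_{c\in\text{frontier}}v_c.$$

Expanding an $\wedge$-node leaves $h$ unchanged. At an $\vee$-node $s$, choose child $c$ with probability $\pi_{sc}h_c/h$, where $h_c$ is the value of $h$ after this choice. These probabilities sum to one. Their product over a complete parse tree telescopes to $p_g(x)$.

We maintain the two sums that define $h$. Then $h_c=(a+m_c)^2+v+v_c$ for known numbers $a,v$ that do not depend on $c$. Any prefix sum of $\pi_{sc}h_c$ is therefore available in constant time, and binary search selects the child. One sample costs $O(D\log e)$. ∎

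*Proof of Lemma 3.* If $\eta<1/e$, compute $F$ exactly in time $O(en)$. Otherwise, draw $k=O(\log e)$ independent vectors $g_j\sim N(0,M^{-1})$. For $z=x-\mu$, put
$$\ell(z)=z^\top M^{-1}z,\qquad\tilde\ell(z)=\frac1k\sum_j(g_j^\top z)^2,\qquad T=\mathbb E_p\tilde\ell(z)=\frac1k\sum_jg_j^\top Fg_j.$$
We have $\mathbb E_p\ell(z)=\operatorname{tr}(M^{-1}F)\le4n$. Applying (T2) to the $n$ columns of a square root of $F$ gives $T\le8n$ with high probability. If $T=0$, then almost surely $F=0$, and we return zero.

Call $z$ *bad* if $\tilde\ell(z)<\ell(z)/2$, and let $F_{\rm bad}=\mathbb E_p[zz^\top\mathbf 1_{z\text{ bad}}]$. There are too many models for a union bound. But (T2), applied to each model separately, gives
$$\mathbb E_g\operatorname{tr}(M^{-1}F_{\rm bad})\le8n\exp(-k/16).$$
By Markov's inequality, $F_{\rm bad}\preceq\eta M/2$ with high probability. Fix vectors $g_j$ for which both bounds hold.

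Choose $j$ with probability proportional to $g_j^\top Fg_j$, and sample from $p_{g_j}$ by Lemma 2. The resulting model has distribution $p(x)\tilde\ell(z)/T$. Put $Y=0$ if $z$ is bad, and otherwise
$$Y=T\,zz^\top/\tilde\ell(z).$$
Then $\mathbb EY=F-F_{\rm bad}$. The matrix $\bar Y=M^{-1/2}YM^{-1/2}$ satisfies $0\preceq\bar Y\preceq16nI$ and $\mathbb E\bar Y\preceq4I$. Hence $\mathbb E\bar Y^2\preceq64nI$.

Let $\tilde F$ be the average of $q=O(n\eta^{-2}\log e)$ independent copies of $Y$. By (T1), with high probability $\tilde F-\mathbb EY$ lies between $-\eta M/2$ and $\eta M/2$. This proves the error bound.

Preparing the samplers costs $\tilde O(e+n^\omega)$, and drawing the samples costs $\tilde O(qn)$. All values $\ell(z)$ and the average $\tilde F$ are obtained from $O(q/n)$ products of $n\times n$ matrices. ∎

*Proof of Lemma 4.* We first replace the exponentially many models by one vector per edge, and then sample from these vectors.

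**One vector per edge.** Let every $\vee$-node $s$ independently commit to one child, chosen according to $\pi_{sc}$. Following the commitments from a node $c$ gives a model $X_c$ of that node, which we pad with zeros to length $n$. By decomposability, no node is reached twice. Hence $X_c$ has distribution $p_c$.

Let $f_s$ be the probability that a parse tree drawn from $p$ contains $s$. One top-down pass computes these numbers. For each edge from an $\vee$-node $s$ to a child $c$, put
$$a_{sc}=\sqrt{f_s\pi_{sc}}\,(X_c-X_s),\qquad A=\sum_{s,c}a_{sc}a_{sc}^\top.$$

For every model $x$, telescoping over its parse tree gives
$$x-X_{\rm root}=\sum_{(s,c)}(X_c-X_s),$$
where the sum is over the at most $D$ edges of the tree that leave $\vee$-nodes. By Cauchy–Schwarz, for every choice of commitments,
$$F\preceq\mathbb E_p\big[(x-X_{\rm root})(x-X_{\rm root})^\top\big]\preceq DA.$$

For the other direction, let $\mu_s$ and $F_s$ be the mean and covariance of $p_s$. Write $X_c-X_s=(X_c-\mu_s)-(X_s-\mu_s)$. Since $p_s=\sum_c\pi_{sc}p_c$, we get
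$$\sum_c\mathbb E\,a_{sc}a_{sc}^\top\preceq4f_sF_s.$$
Moreover, $f_sF_s\preceq F$. This is the law of total covariance, conditioning on the whole parse tree except the part below $s$. So $\mathbb EA\preceq4eF$ and $\mathbb E\operatorname{tr}(G^{-1}A)\le4en$. Markov's inequality now gives, with high probability,
$$G/D\preceq A+\lambda I\preceq e^{O(1)}G.\tag{1}$$

We never list the vectors $a_{sc}$. Any one of them can be constructed in time $O(D)$. For any $g$, one bottom-up pass gives all numbers $g^\top X_c$, and hence all products $g^\top a_{sc}$.

**Repeated halving.** Index the vectors by a set $I_0$. Form $I_{j+1}$ by keeping each element of $I_j$ independently with probability $1/2$. Let
$$G_j=\lambda I+\sum_{i\in I_j}a_ia_i^\top.$$
With high probability, $G_j=\lambda I$ for some $j=O(\log e)$. We work back from there to $G_0=A+\lambda I$.

Suppose we know $G_{j+1}$ within a factor 2. By (T2), $O(\log e)$ passes give estimates $\sigma_i$ of all numbers $a_i^\top G_{j+1}^{-1}a_i$ within a factor 4. Keep each $i\in I_j$ with probability $q_i=\min\{1,c\sigma_i\log e\}$, for a large constant $c$, and form
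$$\lambda I+\sum_{i\text{ kept}}a_ia_i^\top/q_i.$$
Since $G_{j+1}\preceq G_j$, each term with $q_i<1$ is at most $4G_j/(c\log e)$. By (T1), the result is within a factor 2 of $G_j$ with high probability.

To count the kept vectors, let $t_i=a_i^\top\hat G^{-1}a_i$, where $\hat G$ is $G_{j+1}$ with term $i$ omitted if present. Put $\tau_i=t_i/(1+t_i)$. Then $q_i=O(\tau_i\log e)$. For $i\in I_{j+1}$, the Sherman–Morrison formula gives $\tau_i=a_i^\top G_{j+1}^{-1}a_i$, and these numbers sum to at most $n$. Given $I_j$, the number $\tau_i$ is independent of whether $i\in I_{j+1}$. Therefore $\mathbb E\sum_{i\in I_j}\tau_i\le2n$.

Each level thus constructs $O(n\log e)$ vectors in expectation and costs $\tilde O(e+n^\omega)$. By (1), a suitable multiple of the final matrix serves as $B_0$. ∎

### Proofs for Section 5

We discard states of probability zero. If $\tilde J$ is $\gamma$-close to $J$, the equality of the marginals gives
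$$|L_{\tilde J}(f,g)-L_J(f,g)|=2|f^\top(\tilde J-J)g|\le2\gamma L_J(f,g).\tag{2}$$

*Proof of Lemma 5.* For $0\le\tau\le1$, consider the chain with links $J_t+\tau(\tilde J_t-J_t)$. Its one-state marginals do not depend on $\tau$. Let $V(\tau)$ be the variance of $\sum_t\varphi_t(S_t)$ in this chain, and define
$$f_t(S_t)=\mathbb E\Big[\sum_{i\le t}\varphi_i(S_i)\Bigm|S_t\Big],\qquad g_t(S_{t+1})=\mathbb E\Big[\sum_{i>t}\varphi_i(S_i)\Bigm|S_{t+1}\Big].$$

For $i<j$, the moment $\mathbb E[\varphi_i(S_i)\varphi_j(S_j)]$ is a matrix product in which each link between $i$ and $j$ occurs once. The other factors are constant. The product rule gives
$$V'(\tau)=2\sum_tf_t^\top(\tilde J_t-J_t)g_t.$$

By (2), the energies at $\tau$ are at least half the original energies. Apply Definition 2, choosing conditional expectations for $f'$ and $g'$. This gives
$$|V'(\tau)|\le4\gamma\sum_t\sqrt{\mathbb E\operatorname{Var}(f_t(S_t)\mid S_{t+1})\;\mathbb E\operatorname{Var}(g_t(S_{t+1})\mid S_t)}.$$

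Reveal the states from left to right. The variables $g_t(S_{t+1})-\mathbb E[g_t(S_{t+1})\mid S_t]$ are increments of the Doob martingale of the total sum. Hence $\sum_t\mathbb E\operatorname{Var}(g_t\mid S_t)\le V(\tau)$. Revealing from right to left gives $\sum_t\mathbb E\operatorname{Var}(f_t\mid S_{t+1})\le V(\tau)$. By Cauchy–Schwarz, $|V'|\le4\gamma V$, and integration proves the claim. ∎

In the next three lemmas, all sizes are polynomial in $e$, and $1/\gamma$ is at most polylogarithmic in $e$. The *size* of a link is its number of nonzero entries.

**Lemma 7.** *Let $S_r,S_u,S_t$ be consecutive states whose two links have total size $\nu$. In time $\tilde O(\nu)$ one can compute a link of size $\tilde O(\nu)$ that is, with high probability, $\gamma$-close to the joint distribution $J$ of $(S_r,S_t)$.*

*Proof.* Fix a value of $S_u$, and let $a,b$ be the conditional distributions of $S_r,S_t$. Partition a circle of length one into arcs with the lengths in $a$. Partition it a second time according to $b$, and rotate the second partition uniformly at random.

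The overlap lengths form a matrix $C$ with marginals $a,b$ and expectation $ab^\top$. It has at most $|\operatorname{supp}a|+|\operatorname{supp}b|$ nonzero entries. By Cauchy–Schwarz, $\operatorname{diag}(a)^{-1/2}C\operatorname{diag}(b)^{-1/2}$ has norm at most one.

Let $\bar C$ be the average over $O(\gamma^{-2}\log e)$ independent rotations. The matrix $\bar C-ab^\top$ has zero row and column sums. So (T1) gives, with high probability and for all $f,g$,
$$|f^\top(\bar C-ab^\top)g|\le\gamma\sqrt{\operatorname{Var}_a(f)\operatorname{Var}_b(g)}.$$

Average these matrices according to the distribution of $S_u$. By Cauchy–Schwarz, the total error is at most
$$\gamma\sqrt{\mathbb E\operatorname{Var}(f(S_r)\mid S_u)\;\mathbb E\operatorname{Var}(g(S_t)\mid S_u)}.$$
The states $S_r$ and $S_t$ are independent given $S_u$. So the two factors under the root are at most $L_J(f,f')$ and $L_J(g',g)$, for any $f',g'$. ∎

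**Lemma 8.** *There is $\Xi=e^{o(1)}$ such that the following holds. From a link of size $\nu$ on $W$ states in total, one can compute in time $\nu e^{o(1)}$, with high probability, a $\gamma$-close link of size at most $W\Xi$.*

*Proof.* View the link as a weighted bipartite graph. Its energy is the Laplacian form $L$. We repeat the following round while its current size $\nu$ exceeds $W\Xi$.

Select the half of the edges with the smallest estimated leverages. Each has leverage at most $\tau=O(W/\nu)=O(1/\Xi)$. If $\Xi$ is large enough, (T4) places at least $\nu/4$ of these edges on edge-disjoint cycles of length at most $\ell=e^{o(1)}$.

For each cycle $c$, let $\Delta_c$ have alternating entries $\pm1$ along the cycle, and let $\delta_c$ be its smallest edge weight. Add $\pm\delta_c\Delta_c$ to the link, with independent uniform signs. The marginals are preserved and the weights remain nonnegative. Each cycle loses an edge with probability at least $1/2$. With high probability a round therefore removes $\Omega(\nu/\ell)$ edges, so there are $O(\ell\log e)$ rounds.

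To bound the error of a round, let $P=(f,f')$ and $P'=(g',g)$ be functions on all vertices. Let $L_c$ be the Laplacian form of the edges of $c$. Since $\Delta_c$ has zero row and column sums, we may subtract constants from $f$ and $g$ in $f^\top\Delta_cg$. The values of $P$ on the cycle differ by at most $\sqrt{\ell L_c(P)/\delta_c}$, and likewise for $P'$. Thus
$$\delta_c|f^\top\Delta_cg|\le\ell^2\sqrt{L_c(P)L_c(P')}.$$

Let $X_c$ be the operator of the bilinear form $\delta_cf^\top\Delta_cg$, with respect to the inner product $L$ modulo its kernel. We have $L_c\preceq\ell\tau L$ and $\sum_cL_c\preceq L$. It follows that
$$\|X_c\|\le\ell^3\tau,\qquad\sum_cX_cX_c^\top\preceq\ell^5\tau I,\qquad\sum_cX_c^\top X_c\preceq\ell^5\tau I.$$

By (T1), the new link is $O(\sqrt{\ell^5\tau\log e}+\ell^3\tau\log e)$-close to the previous one. Choose $\Xi=e^{o(1)}$ so large that these errors sum to at most $\min\{\gamma,1\}/4$ over all rounds. By (2), the energy never exceeds twice the original energy. The final link is therefore $\gamma$-close to the original. Each round takes time $\nu e^{o(1)}$. ∎

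To remove a time step, we must transfer functions of its state to its neighbours. The next lemma does so with an error relative to the *residual*. This is what keeps the condition number out of Theorem 3. Norms of random variables are $L^2$ norms.

**Lemma 9.** *In the setting of Lemma 7, let $\xi$ be the residual of the orthogonal projection of $\varphi(S_u)$ onto the space of sums $f(S_r)+g(S_t)$. Let $\delta\ge1/\mathrm{poly}(e)$. In time $\tilde O(\nu)$ one can prepare a linear map $\varphi\mapsto(f,g)$ that can be applied in time $\tilde O(\nu)$. With high probability, for all $\varphi$,*
$$\tilde\xi=\varphi(S_u)-f(S_r)-g(S_t)\quad\text{satisfies}\quad\|\tilde\xi-\xi\|\le\delta\|\xi\|.$$

*Proof.* We want to minimize $U(f,g)=\|\tilde\xi\|^2$. Compare it with
$$U'(f,h,g)=\|f(S_r)-h(S_u)\|^2+\|h(S_u)+g(S_t)-\varphi(S_u)\|^2.$$
Let $\bar f,\bar g$ be the conditional means given $S_u$. Conditional independence gives
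$$U=\mathbb E\big[\operatorname{Var}(f\mid S_u)+\operatorname{Var}(g\mid S_u)+(\bar f+\bar g-\varphi)^2\big].$$
The expression for $\min_hU'$ is the same, except that the last square is halved. Hence
$$U/2\le\min_hU'\le U.\tag{3}$$

The function $U'$ is a weighted least squares objective on the graph formed by the two links. The vertex potentials are $(f,h,-g)$, and each edge prescribes a potential difference.

Choose a maximum-weight spanning forest. Fix one potential per component to zero, and satisfy the forest edges exactly. This solution is linear in $\varphi$. Its residual on any other edge is a signed sum of the optimal residuals around the fundamental cycle of that edge. Every edge on this cycle has at least the same weight. By Cauchy–Schwarz, the edge contributes at most $\nu\min U'$. So by (3), the forest solution has $U\le2\nu^2\min U$.

Now apply (3) with $\varphi=0$. Up to the sign of $g$, the quadratic part of $U$ is within a factor 2 of the Schur complement of the graph Laplacian onto the states of $S_r$ and $S_t$. A system in this Schur complement is solved by padding the right-hand side with zeros and solving the Laplacian system. Thus (T3) provides a fixed constant-factor preconditioner for $U$, modulo its kernel.

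The gradient of $U$ takes time $O(\nu)$. Starting from the forest solution, $O(\log(\nu/\delta))$ preconditioned gradient iterations give $U-\min U\le\delta^2\min U$. Every iteration is linear. Finally, $U-\min U=\|\tilde\xi-\xi\|^2$ and $\min U=\|\xi\|^2$. ∎

*Proof of Theorem 3.* We construct a preconditioner for Lemma 1(b). By Lemma 1(c), we may assume $\lambda>0$ for this purpose.

**Setup.** Let $S_t$ be the edge that a random accepting path uses at variable $t$. Then $x_t$ is a function of $S_t$. Each edge has at most two successors, so the links have total size $O(e)$. A forward and a backward pass compute them.

Pad the chain with one-state times until its length is a power of two. Add one more such time at each end; these two are never removed. Let $w_t$ be the number of states at time $t$. Then $w_t\le2w$ and $\sum_tw_t=O(e)$.

Put $\gamma=c/\log e$ and $\delta=c/n$ for a small constant $c$. We maintain:

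- a Markov chain on the surviving times;
- an invertible $n\times n$ matrix $\Theta$, stored as a product of small factors;
- a random variable $\psi_i$ for each coordinate $i$.

A coordinate is either *retired*, with $\psi_i=0$, or *attached* to a link. In the second case, $\psi_i$ is a function of the link's first state plus a function of its second state. We track the quadratic form
$$Q(y)=\|y\|^2+\operatorname{Var}\Big(\sum_iy_i\psi_i\Big).$$

Initially, $\Theta=\lambda^{-1/2}I$, and $\psi_t=\lambda^{-1/2}x_t$ is attached to the link $(t-1,t)$. So $Q(y)=y^\top\Theta^\top G\Theta y$. We begin by applying Lemma 8 to all links. From then on, before it is used, each link $(r,t)$ has size at most $(w_r+w_t)\Xi$ and carries at most $w_r+w_t$ coordinates.

**Removing a time.** Let $u$ have neighbours $r$ and $t$, and put $W=w_r+w_u+w_t$. Let $y'$ consist of the $m\le2W$ coordinates attached to the two links at $u$. The sum $T=\sum_iy_i\psi_i$ involves $S_u$ only through a term $\varphi(S_u)$, where $\varphi$ is linear in $y'$.

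Let $\xi$ and $\tilde\xi$ be as in Lemma 9. We have $\mathbb E[\xi\mid S_r]=\mathbb E[\xi\mid S_t]=0$. By the Markov property, $\xi$ is uncorrelated with every function of a single state other than $S_u$. The variable $T-\xi$ is a sum of such functions. Therefore
$$Q(y)=\|y\|^2+\|\xi\|^2+\operatorname{Var}(T-\xi).$$

Replace both occurrences of $\xi$ by $\tilde\xi$. By the triangle inequality, $\sqrt{Q(y)}$ changes by at most $2\delta\|\xi\|\le2\delta\sqrt{Q(y)}$. The variable $T-\tilde\xi$ does not involve $S_u$. We can thus marginalize out $u$, update the $\psi_i$, and attach $y'$ to the new link $(r,t)$.

It remains to restore the shape of $Q$. Compute the matrix $N$ with $\|\tilde\xi\|^2=y'^\top Ny'$. The coordinates $y'$ enter $T-\tilde\xi$ through a linear map into $\mathbb R^{w_r+w_t}$. Choose an invertible $m\times m$ matrix $R$ whose first $m-w_r-w_t$ columns lie in the kernel of this map. If that number is not positive, take $R=I$.

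Compute the Cholesky factorization $R^\top(I+N)R=CC^\top$, with $C$ lower triangular. Substitute $y'=RC^{-\top}y''$ and append this factor to $\Theta$. Then
$$\|y'\|^2+\|\tilde\xi\|^2=\|y''\|^2.$$
Since $C^{-\top}$ is upper triangular, the first $m-w_r-w_t$ columns of $RC^{-\top}$ still lie in the kernel. We retire these coordinates. Finally, we replace the new link using Lemmas 7 and 8. The exact merged link is never formed.

**Cost of a removal.** The link computations and the $m$ applications of Lemma 9 take time $(m+1)We^{o(1)}$. The quadratic form $\|\varphi(S_u)-f(S_r)-g(S_t)\|^2$ on $\mathbb R^W$ can be applied to a vector in time $O(W\Xi)$. Hence $N$ requires $m$ such applications and one product of an $m\times W$ matrix with a $W\times m$ matrix. All dense operations, including the update of the $\psi_i$, cost $O(Wm^{\omega-1})$. Applying the new factor of $\Theta$ to a vector costs $O(m^2)=O(Wm)$.

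**Schedule.** Before round $j=1,2,\dots$, each dyadic interval of $2^{j-1}$ times has one survivor, which has the fewest states in that interval. In round $j$, we remove the survivor with more states from each dyadic interval of length $2^j$. We treat odd and even intervals in separate phases, so the times removed in one phase are not adjacent. At the end we remove the last survivor.

The survivors in round $j$ have $O(e/2^j)$ states in total, and each takes part in $O(1)$ removals. A link spans $O(2^j)$ original times, so it carries $O(2^j)$ coordinates. Summing over the removals of the round,
$$\sum W=O(e/2^j),\qquad\sum m=O(n),\qquad\sum Wm=O(e).$$
Every removal also satisfies
$$m=O(\min\{2^j,\,e/2^j,\,w\})=O(\min\{\sqrt e,\,w\}).$$
Together with $W=O(w)$, this gives
$$\sum Wm^{\omega-1}=O\big(\min\{e^{\omega/2},\,nw^{\omega-1}\}\big).$$
There are $O(\log n)$ rounds. This proves the bound on the construction time. It also shows that $\Theta$ and $\Theta^\top$ can be applied in time $\tilde O(e)$.

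**Accuracy.** The changes of variables are exact. Each of the $O(n)$ removals changes $\sqrt Q$ by a factor $1\pm2\delta$. In each phase, we perform all removals first, then all replacements from Lemma 7, and then all replacements from Lemma 8. By Lemma 5, the replacements of a phase change $Q$ by a factor $\exp(\pm8\gamma)$. The initial sparsification contributes a factor $\exp(\pm4\gamma)$.

For small enough $c$, the final $Q(y)$ is therefore within a factor 2 of $y^\top\Theta^\top G\Theta y$ for all $y$. Only the two constant end states remain, so $Q(y)=\|y\|^2$. Hence $P=(\Theta\Theta^\top)^{-1}$ is within a factor 2 of $G$, and Lemma 1(a,b) completes the proof. ∎
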